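# Dependent randomization and spectral complexity for least square regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Audibert showed that a mixture of regression functions can be learnt from $N$ observations at the rate $\sqrt{VK/N}+K/N$. Here $K$ is the Kullback–Leibler divergence of the mixing distribution from a prior, and $V$ is the variance of the functions under that distribution. His criterion is the PAC-Bayesian bound for an average of independent draws. We ask what this independence costs.

First, we construct dependent draws which cost a bounded amount of entropy each and truncate the spectrum of the covariance. Secondly, we deduce that one Gibbs estimator achieves the rate
$$\frac KN+\min_{k\ge0}\Big\{k^{1/3}\Big(\frac KN\Big)^{2/3}+\sqrt{\frac{V_kK}{N}}\Big\},$$
where $V_k$ is the variance left by the first $k$ principal components. This rate is minimax, up to universal constants, for every $1\le K\le N$ and every sequence $(V_k)$. In particular, the exponent for a covariance of bounded rank is $2/3$. The original criterion, however it is tuned, can remain at $\sqrt{K/N}$ even in rank one.

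**Résumé**

Nous déterminons la vitesse minimax d'estimation d'un mélange en fonction de sa divergence à la loi a priori et des variances résiduelles de sa décomposition en composantes principales. Un estimateur de Gibbs l'atteint. La preuve repose sur des tirages dépendants de faible coût entropique.

*MSC:* primary 62G08; secondary 62C20, 94A17

*Keywords:* Aggregation; PAC-Bayesian bounds; Minimax rates; Maurey's lemma; Vector balancing

## 1. Introduction

Competing with the best of $d$ regression functions costs $(\log d)/N$. Competing with their best mixture costs $\sqrt{(\log d)/N}$ when $d$ is large (see [12,18]).

In [1], Audibert connected these two regimes, for an arbitrary model and an arbitrary prior $\pi$. His procedure minimizes, over the mixing distribution $\rho$, a criterion
$$r(f_\rho)+b\,\bar V(\rho)+c\,K(\rho,\pi),\qquad 0\le b\le1,\quad c\ge0,\tag{1.1}$$
made of the empirical risk of the mixture, the empirical variance of the mixed functions and a Kullback–Leibler divergence. If the best mixing distribution has variance $V$ and divergence $K$, the excess risk has order $\sqrt{VK/N}+K/N$, up to a $\log\log N$ term. The family (1.1) also contains KL-Boost ($b=0$), exponential weights ($b=1$) and the estimator now called $Q$-aggregation ($b=1/2$, see [13,15]).

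Koltchinskii and Panchenko [10] used variances and clusters of base functions in margin bounds for classes of polynomial entropy. For finite models, Koltchinskii [9] obtained faster rates when the relevant functions lie near a subspace of small dimension, at the price of an alignment coefficient depending on the Gram matrix of the model. Sparse aggregation [17] covers mixtures of a few functions from a finite model.

Our starting point is that (1.1), with $b=1/m$, is the usual PAC-Bayesian criterion for the average of $m$ *independent* draws from $\rho$. Dependent draws can have a much more concentrated average, but dependence increases the divergence. Is there a net gain, and how large can it be?

The answer depends on the covariance matrix of the predictions under $\rho$. The bounds of [1] use only its trace, and its rank appears there only as the dimension of a dual problem. We will show that its spectrum leads to faster rates, with no assumption on the geometry of the model.

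Section 3 constructs the dependent draws. Section 4 derives an empirical bound, an adaptive procedure and a matching lower bound, and proves that no minimizer of (1.1) is optimal. Section 5 treats decision stumps. Most proofs are gathered in Section 7.

## 2. Framework

The observations $(X_i,Y_i)_{i=1}^N$ are i.i.d. with distribution $\mathbb P$ on $\mathcal X\times[0,1]$, where $\mathcal X$ has a countably generated $\sigma$-field. The model is a jointly measurable family $(f_\theta)_{\theta\in\Theta}$ of functions from $\mathcal X$ to $[0,1]$, and $\pi$ is a prior on $\Theta$. We write
$$f_\rho\triangleq\mathbb E_{\rho(d\theta)}f_\theta,\qquad R(f)\triangleq\mathbb E[Y-f(X)]^2,\qquad r(f)\triangleq\frac1N\sum_{i=1}^N[Y_i-f(X_i)]^2 .$$
The best mixture $\tilde f$ minimizes $R$ over the closure of the set of mixtures in $L^2(\mathbb P_X)$. By convexity, any mixture $g$ satisfies
$$\mathbb E[g(X)-\tilde f(X)]^2\le R(g)-R(\tilde f).\tag{2.1}$$

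Let $\mu$ be a probability on $\mathcal X$. Under $\rho$, the function $f_\theta$ is a random element of $L^2(\mu)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its covariance operator, and define the *residual variances*
$$V_k\triangleq\sum_{j>k}\lambda_j=\min_{A}\ \mathbb E_{\rho(d\theta)}\operatorname{dist}^2(f_\theta,A),\qquad k\ge0,$$
where $A$ ranges over the affine subspaces of dimension at most $k$. We have $V_0\le1/4$.

The sequence $(V_k)$ is denoted $\mathbf V(\rho)$ when $\mu=\mathbb P_X$, and $\bar{\mathbf V}(\rho)$ when $\mu$ is the empirical distribution of the inputs. The latter is observable: it comes from the matrix $N^{-1}\mathrm{Cov}_\rho(f_\theta(X_i),f_\theta(X_j))$, whose trace is the term $\bar V(\rho)$ of (1.1). The *rank* of $\rho$ is the number of nonzero eigenvalues when $\mu=\mathbb P_X$.

Finally, for $\kappa>0$ and a sequence $\mathbf v=(v_k)_{k\ge0}$, put
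$$\Psi(\kappa,\mathbf v)\triangleq\kappa+\min_{k\ge0}\big\{k^{1/3}\kappa^{2/3}+\sqrt{\kappa v_k}\big\},\qquad \kappa_\rho\triangleq\frac{K(\rho,\pi)+8}{N}.$$
The choice $k=0$ gives the rate of [1]. We only consider distributions $\rho$ with $K(\rho,\pi)<\infty$.

## 3. Randomization

### 3.1. Independent draws

Let $\Omega$ be the disjoint union of the sets $\Theta^m$, $m\ge1$. For $\omega=(\theta_1,\dots,\theta_m)$, define
$$g_\omega\triangleq\frac1m\sum_{i=1}^mf_{\theta_i},\qquad\text{and let}\qquad \Pi\triangleq\sum_{m\ge1}2^{-m}\pi^{\otimes m}.$$
An *$m$-coupling* of $\rho$ is a distribution $Q$ on $\Theta^m$ whose marginals all equal $\rho$. It satisfies $\mathbb E_Qg_\omega=f_\rho$ and
$$K(Q,\pi^{\otimes m})=mK(\rho,\pi)+K(Q,\rho^{\otimes m}).\tag{3.1}$$
For $Q=\rho^{\otimes m}$ and any $\beta>0$, we have
$$\mathbb E_Qr(g_\omega)+\frac1\beta K(Q,\pi^{\otimes m})=r(f_\rho)+\frac1m\bar V(\rho)+\frac m\beta K(\rho,\pi),$$
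which is (1.1). This is Maurey's sampling argument [16], used with PAC-Bayesian bounds in [11].

### 3.2. Dependent draws

By (3.1), when $K(\rho,\pi)\ge1$, a dependence of order $m$ changes the divergence only by a constant factor. The next theorem shows what it can buy.

**Theorem 3.1.** *For any $\mu$, any $\rho$ and any $m\ge1$, there is an $m$-coupling $Q$ of $\rho$ such that $Q\le e^{7m}\rho^{\otimes m}$ and*
$$\mathbb E_Q\|g_\omega-f_\rho\|^2_{L^2(\mu)}\le\frac8m\sum_{j\ge1}\min\Big(\lambda_j,\frac1m\Big)=8\min_{k\ge0}\Big\{\frac{V_k}m+\frac k{m^2}\Big\}.$$

**Proof.** See Section 7.1. □

**Remark 3.1.** Independent draws give $m^{-1}\sum_j\lambda_j$. Improvements under spectral decay are familiar in positive-weight quadrature [7,8] and in thinning [3,5], from which we borrow the idea of halving a large sample repeatedly. The point here is the bound on the joint density. Selecting $m$ points among $n$ may cost $m\log(n/m)$, and this logarithm would spoil the minimax rate.

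**Corollary 3.2.** *Let $\Psi=\Psi(\kappa_\rho,(V_k)_k)$. There is a distribution $Q$ on $\Omega$ with*
$$\mathbb E_Qg_\omega=f_\rho,\qquad\mathbb E_Q\|g_\omega-f_\rho\|^2_{L^2(\mu)}\le8\Psi,\qquad K(Q,\Pi)\le N\Psi .$$

**Proof.** Let $k$ achieve the minimum in $\Psi$, and apply Theorem 3.1 with
$$m=1+\big\lfloor\max\big\{(V_k/\kappa_\rho)^{1/2},(k/\kappa_\rho)^{1/3}\big\}\big\rfloor.$$
Then $V_k/m+k/m^2\le\Psi$. By (3.1), we have $K(Q,\Pi)\le m[K(\rho,\pi)+7+\log2]\le Nm\kappa_\rho\le N\Psi$. □

## 4. Aggregated estimators

### 4.1. Empirical bound

**Theorem 4.1.** *For any $0<\varepsilon<1$, with probability at least $1-\varepsilon$, every distribution $\rho$ satisfies*
$$R(f_\rho)-R(\tilde f)\le2\,[r(f_\rho)-r(\tilde f)]+32\,\Psi\big(\kappa_\rho,\bar{\mathbf V}(\rho)\big)+\frac{16\log(\varepsilon^{-1})}N .$$

**Proof.** See Section 7.2. □

The complexity term is observable, and $\rho$ may be the output of any procedure.

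### 4.2. Optimal aggregating procedure

#### 4.2.1. Oracle inequalities

Let $\hat Q(d\omega)\propto e^{-Nr(g_\omega)/8}\,\Pi(d\omega)$ and $\hat f\triangleq\mathbb E_{\hat Q}g_\omega$. This estimator is a mixture and has no parameter to tune.

**Theorem 4.2.** *For any fixed $\rho$ and any $0<\varepsilon<1$, with probability at least $1-2\varepsilon$,*
$$R(\hat f)-R(\tilde f)\le3\,[R(f_\rho)-R(\tilde f)]+40\,\Psi\big(\kappa_\rho,\mathbf V(\rho)\big)+\frac{32\log(\varepsilon^{-1})}N .$$
*If $f_\rho=\tilde f$, then $\mathbb ER(\hat f)-R(\tilde f)\le48\,\Psi(\kappa_\rho,\mathbf V(\rho))$.*

**Proof.** See Section 7.2. □

The factor $3$ can be removed with a result of Mourtada, Vaškevičius and Zhivotovskiy [15, Theorem 3 and inequality (7)]. They prove that there are universal constants $c_1,c_2>0$ with the following property, for any prior $\Pi$ on any family of functions bounded by $1$. If $\check Q$ minimizes
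$$\tfrac12r(\mathbb E_Qg_\omega)+\tfrac12\mathbb E_Qr(g_\omega)+\frac{K(Q,\Pi)}{c_1N}$$
and $\check f\triangleq\mathbb E_{\check Q}g_\omega$, then with probability at least $1-\varepsilon$,
$$R(\check f)\le\inf_Q\Big\{\mathbb E_QR(g_\omega)+\frac{3K(Q,\Pi)}{c_1N}\Big\}+\frac{c_2\log(3/\varepsilon)}N.\tag{4.1}$$

**Theorem 4.3.** *For a universal constant $C$, with probability at least $1-\varepsilon$,*
$$R(\check f)\le\inf_\rho\big\{R(f_\rho)+C\,\Psi(\kappa_\rho,\mathbf V(\rho))\big\}+\frac{C\log(3/\varepsilon)}N .$$

**Proof.** Use in (4.1) the distribution of Corollary 3.2 with $\mu=\mathbb P_X$. It satisfies $\mathbb E_QR(g_\omega)=R(f_\rho)+\mathbb E_Q\|g_\omega-f_\rho\|^2$. □

#### 4.2.2. Minimax bounds

For a condition $\mathcal C$ on $\rho$, define
$$\mathcal E_N(\mathcal C)\triangleq\sup_{\text{model},\,\pi}\ \inf_{\text{estimator }f}\ \sup_{\mathbb P}\ \big\{\mathbb ER(f)-R(\tilde f)\big\},$$
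where $\mathbb P$ ranges over the distributions for which $\tilde f=f_\rho$ with some $\rho$ satisfying $\mathcal C$. In the rest of Section 4, we take $1\le K\le N$ and $\kappa\triangleq K/N$.

**Theorem 4.4.** *For any nonincreasing sequence $\mathbf v$ in $[0,1/4]$,*
$$\frac{\Psi(\kappa,\mathbf v)}{2400}\le\mathcal E_N\big(K(\rho,\pi)\le K,\ V_k\le v_k\text{ for all }k\big)\le432\,\Psi(\kappa,\mathbf v).$$
*The upper bound is achieved by $\hat f$ for all $K$ and $\mathbf v$ at once. The lower bound holds for a finite well-specified model, with binary outputs and a known input distribution.*

**Proof.** See Section 7.3. □

**Corollary 4.5.** *Under the constraint $K(\rho,\pi)\le K$, the order of $\mathcal E_N$ is*

- *$\kappa+\sqrt{v\kappa}$ for mixtures of variance at most $v\le1/4$;*
- *$\min(k^{1/3}\kappa^{2/3},\sqrt\kappa)$ for mixtures of rank at most $k$, where $k\ge1$;*
- *$\kappa^{(2a-1)/(3a-1)}$ for mixtures with $\lambda_j\le j^{-a}$ for all $j$, where $a>1$ (the constants then depend on $a$).*

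**Proof.** See Section 7.3. □

So the rate of [1] is optimal at each level of variance when nothing else is known. It is improved by a power of $N$ as soon as the eigenvalues decay like $j^{-a}$ with $a>1$.

**Remark 4.1.** The exponent $2/3$ has a simple origin. Give weight $w$ to an unknown function of prior mass about $e^{-n}$, and the remaining weight to a known function. The divergence is about $wn$, and the unknown function cannot be found when $Nw^2\lesssim n$. This allows $w^3\approx K/N$, for an error $w^2$.

This example exploits the fact that the divergence controls only the mean of the log-density. Let $K_q(\rho,\pi)$ be the norm of $\log_+(d\rho/d\pi)$ in $L^q(\rho)$.

**Theorem 4.6.** *For $1\le q<\infty$ and $1\le k\le\kappa^{-1/2}$, up to constants depending only on $q$,*
$$\mathcal E_N\big(K_q(\rho,\pi)\le K,\ \operatorname{rank}\rho\le k\big)\asymp k^{\frac{2q-1}{2q+1}}\,\kappa^{\frac{2q}{2q+1}} .$$

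**Proof.** See Section 7.4. □

As $q$ grows, this expression tends to $kK/N$, which for $K=\log d$ is the familiar rate of sparse aggregation.

### 4.3. The cost of independence

The slower rate of (1.1) is not an artefact of its analysis.

**Theorem 4.7.** *There exist a finite model, a prior and a distribution $\mathbb P$ with regression function $f_{\tilde\rho}$, where $\tilde\rho$ is uniform on two points and $K(\tilde\rho,\pi)=K$, with the following property. With probability at least $1-3e^{-N/72}$, for all $b\in[0,1]$ and $c\ge0$, every minimizer $\hat\rho$ of (1.1) satisfies*
$$R(f_{\hat\rho})-R(\tilde f)\ge\frac1{864}\sqrt{\frac KN}.$$
*On the same event, this also holds for every convex combination of such minimizers.*

**Proof.** See Section 7.5. □

On this example, the excess risk of $\hat f$ is $O(\kappa^{2/3})$. Choosing $b$ and $c$ by cross-validation, or averaging over them, cannot close the gap. A related obstruction for separable penalties in sparse linear regression is due to Zhang, Wainwright and Jordan [19].

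## 5. Example: decision stumps

Let $\mathcal X=\mathbb R^d$. As in [1, Section 5], let the model consist of the constants $0$ and $1$ and of the functions $\mathbb 1_{x_j\ge\tau}$ and $\mathbb 1_{x_j<\tau}$. A mixture of stumps usually has infinite rank, but it can be learnt as fast as one of rank $d$.

**Theorem 5.1.** *For this model, any prior and any $\mathbb P$, Theorems 4.1 to 4.3 remain true with $\Psi$ replaced by $\kappa_\rho+d^{1/3}\kappa_\rho^{2/3}$.*

**Proof.** We use stratified sampling, in the spirit of [14]. Let $\vartheta:(0,1)\to\Theta$ send the Lebesgue measure to $\rho$ by running through the $2d+2$ families in turn, with nondecreasing thresholds in each. Draw one uniform point in each interval $((i-1)/m,i/m)$, independently, then permute these points at random and apply $\vartheta$. This gives an $m$-coupling with $Q\le(m^m/m!)\rho^{\otimes m}\le e^m\rho^{\otimes m}$.

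For fixed $x$, the map $t\mapsto f_{\vartheta(t)}(x)$ changes value at most $4d+1$ times. Hence $\mathrm{Var}_Q\,g_\omega(x)\le(4d+1)/(4m^2)$. Corollary 3.2 therefore holds with $k=d$ and $V_k$ replaced by $0$, and the three theorems use $\Psi$ only through this corollary and the bound $\Psi\ge\kappa_\rho$. □

## 6. Conclusion

Allowing dependence between the draws replaces the variance by a truncated sum of eigenvalues. The resulting rate is minimax for every sequence of residual variances. A Gibbs estimator reaches it, and the criterion (1.1) does not.

Several points remain open:

- We give no efficient algorithm for $\hat f$, whereas (1.1) is a convex problem.
- Our outputs are bounded, whereas [1] only needs an exponential moment.
- Optimality is in the minimax sense over the stated classes. Particular models may allow more, as Section 5 shows.

## 7. Proofs

### 7.1. Proof of Theorem 3.1

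The equality in the theorem follows by taking for $k$ the number of eigenvalues larger than $1/m$. Fix this $k$. If $k=0$, the product measure works, so assume $k\ge1$.

Let $A$ be an affine subspace achieving $V_k$ and let $U$ be its direction. We write $u^\perp$ for the component of $u\in L^2(\mu)$ orthogonal to $U$.

#### 7.1.1. First step: balancing vectors

The next lemma is a variant of the argument of Bárány and Grinberg [2]. Bounds of the same type follow from [6].

**Lemma 7.1.** *For any $u_1,\dots,u_p\in L^2(\mu)$, there are signs $\zeta_l$ such that*
$$\Big\|\sum_l\zeta_lu_l\Big\|^2\le2\sum_l\|u_l^\perp\|^2+2k\max_l\|u_l\|^2 .$$

**Proof.** Take $c_l>2\|u_l^\perp\|^2$, and let $x$ minimize
$$F(x)=\Big\|\sum_lx_lu_l\Big\|^2+\sum_lc_l(1-x_l^2)$$
on $[-1,1]^p$. Let $I=\{l:|x_l|<1\}$. The second order condition on these coordinates reads
$$\Big\|\sum_{l\in I}z_lu_l/\sqrt{c_l}\Big\|\ge|z|\qquad\text{for all }z\in\mathbb R^I .$$
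On a subspace of dimension at least $|I|-k$, this sum is orthogonal to $U$, so it equals $Tz\triangleq\sum_{l\in I}z_lu_l^\perp/\sqrt{c_l}$. Therefore
$$|I|-k\le\operatorname{tr}(T^*T)=\sum_{l\in I}\|u_l^\perp\|^2/c_l\le|I|/2,$$
that is, $|I|\le2k$. Independent signs with means $x_l$ then satisfy
$$\mathbb E\Big\|\sum_l\zeta_lu_l\Big\|^2=\Big\|\sum_lx_lu_l\Big\|^2+\sum_{l\in I}(1-x_l^2)\|u_l\|^2\le F(0)+2k\max_l\|u_l\|^2 .$$
Since $F(0)=\sum_lc_l$, it remains to let $c_l$ decrease to $2\|u_l^\perp\|^2$. □

#### 7.1.2. Second step: halving at small entropy cost

**Lemma 7.2.** *Let $1\le p\le n$, and let $\omega'$ follow a $2n$-coupling of $\rho$ bounded by $\Lambda\rho^{\otimes2n}$. One can draw $\omega$ from $\omega'$ so that its law is an $n$-coupling bounded by $4^p\Lambda\rho^{\otimes n}$, with*
$$\mathbb E(g_\omega\mid\omega')=g_{\omega'},\qquad\mathbb E\|g_\omega-g_{\omega'}\|^2\le\frac{4V_k}n+\frac{2k}{np}.$$

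**Proof.** We will choose signs $\sigma_1,\dots,\sigma_n$ and keep $\theta'_{2i-1}$ if $\sigma_i=1$, and $\theta'_{2i}$ otherwise. With $D_i=(f_{\theta'_{2i-1}}-f_{\theta'_{2i}})/2$, this gives
$$g_\omega-g_{\omega'}=\frac1n\sum_i\sigma_iD_i .$$
We have $\|D_i\|\le1/2$. Moreover, $\|D_i^\perp\|^2$ is at most the mean of the squared distances of the two functions to $A$, so $\mathbb E\|D_i^\perp\|^2\le V_k$.

Split $\{1,\dots,n\}$ into $p$ blocks $B_l$ of size at most $2n/p$. Conditionally on $\omega'$, proceed as follows.

1. Independently in each block, draw uniform signs $(\eta_i)_{i\in B_l}$ conditioned on $u_l\triangleq\sum_{i\in B_l}\eta_iD_i$ satisfying $\|u_l\|^2\le n/p$. By Markov's inequality, this event has probability at least $1/2$.
2. Let $\zeta$ be the first sign vector, in lexicographic order, minimizing $\|\sum_l\zeta_lu_l\|$.
3. Draw an independent fair sign $\zeta_0$, and put $\sigma_i=\zeta_0\zeta_l\eta_i$ for $i\in B_l$.

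Thanks to $\zeta_0$, each $\sigma_i$ is fair given $\omega'$. This proves the claims on the marginals and on the conditional mean.

For a fixed $e\in\{-1,1\}^n$, the event $\sigma=e$ forces $\eta=\pm e$ on each block. Its conditional probability is thus at most $\prod_l(4\cdot2^{-|B_l|})=4^p2^{-n}$. The coordinates of $\omega'$ selected by a fixed $e$ have a law bounded by $\Lambda\rho^{\otimes n}$. Summing over $e$ gives the bound on the density.

Finally, the conditioning at most doubles the expectation of a nonnegative variable, so $\mathbb E\|u_l^\perp\|^2\le2|B_l|V_k$. Lemma 7.1 yields $\mathbb E\|\sum_i\sigma_iD_i\|^2\le4nV_k+2kn/p$. □

#### 7.1.3. Third step: iteration

Start from $2^mm$ independent draws from $\rho$. For $j=m-1,\dots,0$, apply Lemma 7.2 with $n_j=2^jm$ and $p_j=\lceil2^{-j/2}m\rceil$.

Since $\sum_{j\ge0}2^{-j/2}<3.42$, we have $\sum_jp_j\le4.42\,m$. The final density is therefore at most $4^{4.42m}\le e^{7m}$.

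The successive averages form a martingale, so the squared errors add up:
$$\mathbb E\|g_\omega-f_\rho\|^2\le\frac{V_0}{2^mm}+\sum_j\Big(\frac{4V_k}{n_j}+\frac{2k}{n_jp_j}\Big)\le\frac1{8m^2}+\frac{8V_k}m+\frac{7k}{m^2}.$$
As $k\ge1$, the theorem follows. □

### 7.2. Proof of Theorems 4.1 and 4.2

We recall the standard PAC-Bayesian argument of [1,4]. It applies to any prior $\Pi$ on any family $(g_\omega)$ of mixtures.

Put $\bar R=R(g_\omega)-R(\tilde f)$, $\bar r=r(g_\omega)-r(\tilde f)$ and $W=[Y-g_\omega(X)]^2-[Y-\tilde f(X)]^2$. We have $|W|\le1$, $\mathbb EW=\bar R$ and, by (2.1), $\mathbb EW^2\le4\bar R$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{-W/8}\le e^{-\bar R/16},\qquad\mathbb Ee^{W/8}\le e^{3\bar R/16}.$$

Combine the first bound with Markov's inequality and with $\mathbb E_Qh\le K(Q,\Pi)+\log\mathbb E_\Pi e^h$. With probability at least $1-\varepsilon$, every $Q$ satisfies
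$$\mathbb E_Q\bar R\le2\,\mathbb E_Q\bar r+\frac{16}N\big[K(Q,\Pi)+\log(\varepsilon^{-1})\big].\tag{7.1}$$

For Theorem 4.1, take $Q$ from Corollary 3.2 with the empirical distribution as $\mu$. Then $R(f_\rho)\le\mathbb E_QR(g_\omega)$ by Jensen's inequality, and $\mathbb E_Qr(g_\omega)\le r(f_\rho)+8\Psi$. The result follows from (7.1).

Now fix a nonrandom $Q$. By the second bound and the inequalities of Jensen and Markov, with probability at least $1-\varepsilon$,
$$\mathbb E_Q\bar r\le\tfrac32\mathbb E_Q\bar R+\tfrac8N\log(\varepsilon^{-1}).$$
The Gibbs distribution $\hat Q$ minimizes the right-hand side of (7.1). Hence, with probability at least $1-2\varepsilon$,
$$R(\hat f)-R(\tilde f)\le3\,\mathbb E_Q\bar R+\frac{16K(Q,\Pi)+32\log(\varepsilon^{-1})}N .$$
Integrating the tail, we get
$$\mathbb ER(\hat f)-R(\tilde f)\le3\,\mathbb E_Q\bar R+\frac{16K(Q,\Pi)+64}N.\tag{7.2}$$
Theorem 4.2 follows from Corollary 3.2 with $\mu=\mathbb P_X$, using $\Psi\ge8/N$. □

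### 7.3. Proof of Theorem 4.4 and Corollary 4.5

The upper bound of Theorem 4.4 follows from Theorem 4.2, since $\kappa_\rho\le9\kappa$ and $\Psi(9\kappa,\mathbf v)\le9\Psi(\kappa,\mathbf v)$. All our minimax lower bounds come from one application of Assouad's method.

**Lemma 7.3.** *Let $q\ge1$, let $s\ge1$ be an integer, and let $0<w\le1/s$ and $0<\alpha\le1$ satisfy*
$$\alpha w^2(sw)^{1/q}\le\kappa.$$
*There exist a finite model, a prior and distributions $\mathbb P_\tau$, with a common input distribution, binary outputs and regression functions $f_{\rho_\tau}$, such that*

- *$K(\rho_\tau,\pi)\le K_q(\rho_\tau,\pi)\le K$;*
- *$\rho_\tau$ has at most $s$ nonzero eigenvalues, each at most $\alpha w$, and none if $w=1$;*
- *any estimator has expected excess risk at least $\alpha sw^2/400$ under some $\mathbb P_\tau$.*

**Proof.** Let $n=\lfloor K(sw)^{-1/q}\rfloor$, so that $n\ge1$ and $n\ge K(sw)^{-1/q}/2$. Let $h=\sqrt\alpha/10$. The input $X=(I,\xi)$ is uniform on $\{1,\dots,n\}\times\{-1,1\}^s$.

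The model contains $f_0=1/2$, with prior mass $1-sw$, and the functions
$$f_{j,\sigma}(i,\xi)=\tfrac12+h\sigma_i\xi_j,\qquad1\le j\le s,\quad\sigma\in\{-1,1\}^n,$$
each with prior mass $w2^{-n}$. For $\tau=(\tau^1,\dots,\tau^s)\in\{-1,1\}^{ns}$, put
$$\rho_\tau=(1-sw)\delta_0+w\sum_j\delta_{(j,\tau^j)} .$$

The log-density of $\rho_\tau$ equals $n\log2$ with probability $sw$, and $0$ otherwise. This gives the first property.

The covariance is dominated by the second moment operator about $f_0$. The functions $f_{j,\tau^j}-f_0$ are orthogonal with norm $h$, so this operator has $s$ nonzero eigenvalues, equal to $wh^2$. If $w=1$, then $\rho_\tau$ is a Dirac mass. This gives the second property.

The functions $e_{ij}=\mathbb 1_{I=i}\,\xi_j$ are centered and orthogonal, with squared norm $1/n$, and
$$f_{\rho_\tau}=\tfrac12+hw\sum_{i,j}\tau^j_ie_{ij}\in[0.4,0.6].$$
If $\tau$ and $\tau'$ differ in one coordinate, bounding the Bernoulli divergence by the $\chi^2$ divergence gives
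$$K(\mathbb P_\tau^{\otimes N},\mathbb P_{\tau'}^{\otimes N})\le\frac{4Nh^2w^2}{0.24\,n}=\frac{N\alpha w^2}{6n}\le\frac13 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $\tau$ be uniform and let $f$ be any estimator. The sign of $\langle f,e_{ij}\rangle$ then differs from $\tau_i^j$ with probability at least $1/4$. By Bessel's inequality, each such error contributes at least $h^2w^2/n$ to $\|f-f_{\rho_\tau}\|^2$. Summing over the $ns$ coordinates gives $sh^2w^2/4=\alpha sw^2/400$. □

We now prove the lower bound of Theorem 4.4, using the lemma with $q=1$. Its condition becomes $\alpha sw^3\le\kappa$.

*Particular case: $v_0\le\kappa$.* Then $\Psi\le2\kappa$, and the choice $s=w=1$, $\alpha=\kappa$ gives the lower bound $\kappa/400$.

*General case: $v_0>\kappa$.* The function $T(w)\triangleq\min_k(kw+v_k)$ is concave on $(0,\infty)$, hence continuous. It is bounded by $v_0$, and $T(1)=v_0$. So there is $w\in(0,1)$ with $w^2T(w)=\kappa$. Write $T=T(w)$.

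The minimizing $k$ satisfies $k\le T/w$ and $v_k\le T$. Each of the three terms of $\Psi$ is then at most $wT$, so $\Psi\le3wT$.

If $T\ge w$, take $s=\lfloor T/w\rfloor$ and $\alpha=1$. For every $j$, we have
$$V_j\le(s-j)_+w\le(T-jw)_+\le v_j.$$
If $T<w$, take $s=1$ and $\alpha=T/w$. Then $V_0\le T\le v_0$, and $V_j=0$ for $j\ge1$.

In both cases $sw\le1$ and $T/2\le\alpha sw\le T$. Thus $\alpha sw^3\le\kappa$, and the lemma gives the lower bound $wT/800\ge\Psi/2400$. This proves Theorem 4.4.

The first two items of Corollary 4.5 correspond to $v_j=v$ and to $v_j=\frac14\mathbb 1_{j<k}$. For the third, let $s=\lceil\kappa^{-1/(3a-1)}\rceil$. The upper bound follows by taking $k=s$ in $\Psi$, since $V_s\le s^{1-a}/(a-1)$. The lower bound follows from the lemma with $w=s^{-a}$ and $\alpha=1$. □

### 7.4. Proof of Theorem 4.6

Put $u=(k^2\kappa)^{q/(2q+1)}\le1$. The announced rate equals $u^2/k=k\kappa u^{-1/q}$. The lower bound is Lemma 7.3 with $s=k$, $w=u/k$ and $\alpha=1$.

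For the upper bound, let $p=k+1$, $h=\lceil1/u\rceil$ and $M=ph$. We use a prior $\Pi'$ which allows repetitions. It chooses uniformly a sequence $(n_1,\dots,n_t)$ of at most $p$ positive integers with sum $M$, and then draws $\theta_1,\dots,\theta_t$ independently from $\pi$. There are at most $(eh)^p$ such sequences. The associated mixture is $g=M^{-1}\sum_in_if_{\theta_i}$.

Let $\rho$ satisfy the constraints, with $f_\rho=\tilde f$. We build $Q$ in three stages.

1. Draw $ph^2$ independent points from $\rho$ and give them equal weights. The mean squared error is at most $1/(4ph^2)$.
2. While more than $p$ weights are positive, the corresponding functions are affinely dependent in $L^2(\mathbb P_X)$. Move the weights along such a dependence until one vanishes, choosing the direction at random so that the move has mean zero. The barycenter does not change.
3. Round each weight down to a multiple of $1/M$. Allocate the missing units, of which there are at most $p$, independently and with probabilities proportional to the fractional parts. This is unbiased and adds at most $p/(4M^2)$ to the mean squared error.

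List the points of positive weight in their original order, and let $Q$ be the law of the result. Then
$$\mathbb E_Q\sum_in_i\delta_{\theta_i}=M\rho,\qquad\mathbb E_Q\bar R=\mathbb E_Q\|g-f_\rho\|^2\le\frac1{2ph^2}\le\frac{u^2}k .$$

There are at most $(eh^2)^p$ possible sets of retained indices. With $L=\log_+(d\rho/d\pi)$, it follows that
$$\log\frac{dQ}{d\Pi'}\le p\log(e^2h^3)+\sum_iL(\theta_i).$$
By Hölder's inequality,
$$\mathbb E_Q\sum_iL(\theta_i)\le p^{1-1/q}\Big(\mathbb E_Q\sum_in_iL(\theta_i)^q\Big)^{1/q}\le p\,h^{1/q}K .$$
Since $\log h\le qh^{1/q}$, $p\le2k$ and $h\le2/u$, we obtain $K(Q,\Pi')\le12(q+1)kKu^{-1/q}$. Inequality (7.2), applied to the Gibbs estimator with prior $\Pi'$, concludes the proof. □

### 7.5. Proof of Theorem 4.7

We work with values in $[-1,1]$. The map $y\mapsto(1+y)/2$ brings us back to $[0,1]$, divides the risks by $4$ and only rescales $c$.

Let $\gamma=\sqrt{K/N}$ and $\delta=\sqrt{\gamma/8}$. Take $\mathcal X=\{x_0,x_1\}\cup S$, with $S$ finite and $|S|\ge N^2e^{N/72}$. The input equals $x_0$, equals $x_1$, or is uniform on $S$, each with probability $1/3$. The output is $0$ at $x_0$ and $x_1$, and a fair sign on $S$. The model contains

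- the functions $f_\pm=\pm\mathbb 1_{x_1}$, each with prior mass $e^{-K}/2$;
- the functions $f_\sigma=\delta\mathbb 1_{x_0}+\frac12\sigma\mathbb 1_S$, for $\sigma\in\{-1,1\}^S$, which share the remaining mass equally.

The regression function is $0=(f_++f_-)/2$, and this mixture has divergence $K$.

Let $p_0,p_1,p_2$ be the empirical frequencies of $x_0$, $x_1$ and $S$. By Hoeffding's inequality and a union bound, with probability at least $1-3e^{-N/72}$, we have $p_1,p_2\ge1/4$ and the inputs falling in $S$ are distinct. We work on this event.

The criterion (1.1) equals
$$(1-b)\,r(f_\rho)+b\,\mathbb E_\rho r(f_\theta)+c\,K(\rho,\pi).$$
Let $\hat\rho$ be a minimizer and let $s$ be the total mass it gives to the $f_\sigma$. Suppose that $s\le1/3$.

Let $\nu_0$ be $\hat\rho$ conditioned on $\{+,-\}$. Let $\nu_1$ be the product distribution on $\{-1,1\}^S$ under which $\sigma(X_i)$ has mean $\gamma Y_i$ for $X_i\in S$, the other signs being fair. We compute the right derivative at $t=0$ of each term along $\hat\rho+t(\nu_1-\nu_0)$.

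*First term.* The derivative is
$$\frac2N\sum_i[f_{\hat\rho}(X_i)-Y_i]\,[f_{\nu_1}(X_i)-f_{\nu_0}(X_i)].$$
The point $x_0$ contributes $2p_0s\delta^2\le\gamma/24$. The point $x_1$ contributes $-2p_1(1-s)f_{\nu_0}(x_1)^2\le0$. On $S$ we have $|f_{\hat\rho}|\le1/2$, so the contribution is at most $-p_2\gamma/2\le-\gamma/8$. The total is negative.

*Second term.* The derivative is
$$p_0\delta^2+p_2\Big(\frac14-\gamma\Big)-p_1\le\frac\gamma{16}+\frac3{16}-\frac\gamma4-\frac14<0 .$$

*Third term* (present only if $c>0$). The derivative, possibly $-\infty$, is $\mathbb E_{\nu_1}\log(\hat\rho/\pi)-\mathbb E_{\nu_0}\log(\hat\rho/\pi)$. A sign of mean $\pm\gamma$ has divergence at most $\gamma^2$ from a fair sign, so $K(\nu_1,\pi)\le N\gamma^2+\log2=K+\log2$. By Jensen's inequality,
$$\mathbb E_{\nu_1}\log\frac{\hat\rho}\pi\le K(\nu_1,\pi)+\log s\le K+\log(2s).$$
On the other hand,
$$\mathbb E_{\nu_0}\log\frac{\hat\rho}\pi=K(\nu_0,\pi)+\log(1-s)\ge K+\log(1-s).$$
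The derivative is at most $\log[2s/(1-s)]\le0$.

The criterion thus has a negative right derivative, which contradicts the minimality of $\hat\rho$. Hence $s>1/3$ and $f_{\hat\rho}(x_0)\ge\delta/3$. This inequality is preserved by convex combinations. It implies an excess risk of at least $\delta^2/27=\gamma/216$, that is, $\gamma/864$ after rescaling. □
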